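\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tops}[1]{\|#1\|_{(s)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of Collaboration in Hierarchical Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The collaborative hierarchical Lasso (C-HiLasso) codes $n$ signals that share $k$ active groups of $g$ atoms, with each signal using its own $s$ atoms inside each group. We ask whether joint coding can destroy a recovery guarantee that holds when the signals are coded one at a time. For groups of one atom it is known that it cannot. We show that in general it can, and we determine the \emph{price of collaboration}, the largest factor by which joint coding increases the null space constant of the group penalty. For every $n$, the worst-case price is exactly an explicit constant $C_n\sim\sqrt{(\log n)/\pi}$. For all values of the parameters, its order is $\min\{\log 2n,\log 2k,r/\log 2r\}^{1/2}$, where $r=g/s$. This yields two-sided recovery conditions for C-HiLasso in terms of single-signal quantities. We construct dictionaries on which HiLasso recovers every vector of the model, whereas C-HiLasso, for every choice of its parameters, selects none of the true groups. We also show that the price is reduced by steady source powers, by random source polarities, or by a change of one exponent in the penalty.
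\end{abstract}

\section{Introduction and Motivation}

Sprechmann, Ram\'irez, Sapiro and Eldar \cite{SRSE} introduced C-HiLasso to identify and separate sources. Each source has its own group of atoms. Several signals contain the same few sources, but each may use different atoms from the corresponding groups. The signals are therefore coded together, with a penalty that charges less for a group when it is shared. The recovery theorems in \cite{SRSE} concern a single signal. For the collaborative program, the authors conjecture that group selection becomes more accurate as signals are added.

Before asking how much collaboration helps, one can ask whether it is safe. Suppose that a dictionary allows \emph{every} hierarchically sparse vector to be recovered on its own, and that we are given $n$ such vectors with the same active groups. Can the joint program fail? If so, how large a single-signal margin prevents this?

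For ordinary joint sparsity the answer is reassuring: the uniform recovery conditions for one signal and for many are equivalent \cite{FG,LL}. We show that this equivalence breaks down in the hierarchical model, and we compute the margin. Dense groups cost a factor of at most $\sqrt{\pi/2}$. In-group supports that vary between signals, the distinguishing feature of C-HiLasso, cost an unbounded factor. Its worst-case value for $n$ signals is
\begin{equation}\label{eq:Cn}
C_n=\E\Big(\frac1{\pi n}\sum_{j=1}^n\frac1{\xi_j}\Big)^{1/2},
\end{equation}
where the $\xi_j$ are independent exponential variables of mean one. Here $C_1=1$, $C_2=\pi/(2\sqrt2)$, and $C_n\sim\sqrt{(\log n)/\pi}$.

The classical equivalence is proved by averaging over rotation-invariant combinations of the signals. We use heavy-tailed, max-stable weights instead, and keep in each group only the signal that dominates the combination. The same distribution then generates the worst dictionaries, which is why the bounds match exactly.

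Section~\ref{sec:model} defines the price and reviews related work, and Section~\ref{sec:price} computes it. Recovery guarantees follow in Section~\ref{sec:theory}, and examples of failure in Section~\ref{sec:examples}. Section~\ref{sec:discussion} discusses the scope of the results.

\section{Collaboration and Uniform Recovery}\label{sec:model}

\subsection{Background: HiLasso and C-HiLasso}

A dictionary is a matrix $D\in\R^{m\times p}$ with unit-norm columns, partitioned into $q$ groups of size $g$. For $H\in\R^{p\times n}$ we write $h_j$ for the $j$-th column, $H^G$ and $h_j^G$ for the restrictions to the rows of a group $G$, and $\norm{H}_1$ for the sum of the absolute values of the entries. Given $X=DA$, the noiseless C-HiLasso program is
\begin{equation}\label{eq:program}
\min_{Z\in\R^{p\times n}}\ \Psi(Z):=\lambda_1\norm{Z}_1+\lambda_2\sum_G\norm{Z^G}_F\quad\text{s.t.}\quad DZ=X.
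\end{equation}
A \emph{tuning} is a nonzero pair $\lambda=(\lambda_1,\lambda_2)$ of nonnegative numbers. We say that $A$ is \emph{recovered} if it is the unique solution. For $n=1$, \eqref{eq:program} is the HiLasso, or sparse group Lasso \cite{SRSE,FHT}. For $\lambda_1=0$ it is the collaborative Group Lasso (C-GLasso), which reduces to the Group Lasso \cite{YL} when $n=1$.

Throughout, $\tops{x}$ is the Euclidean norm of the $s$ entries of $x$ of largest magnitude. The $\eps_j$ are independent uniform signs, $\gamma$ is a standard Gaussian vector, and $c,C$ are positive absolute constants that may change between occurrences. We write $\asymp$ for equality up to such constants.

\subsection{Null Space Constants and the Price}

Fix $1\le k\le q$ and $1\le s\le g$. A \emph{pattern} consists of a set $\cA$ of $k$ groups and a set $S$ of matrix entries, obtained by choosing $s$ entries in every column of every group in $\cA$. A matrix is \emph{$(k,s)$-sparse} if it is supported in some pattern. Let $H_S$ be $H$ with the entries outside $S$ set to zero, and put
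\[
U(H)=\lambda_1\norm{H_S}_1+\lambda_2\sum_{G\in\cA}\norm{(H_S)^G}_F,\qquad
V(H)=\lambda_1\norm{H-H_S}_1+\lambda_2\sum_{F\notin\cA}\norm{H^F}_F .
\]
The \emph{null space constant} $\nu_n(\lambda)$ is the least $\nu\ge0$ such that $U(H)\le\nu V(H)$ for all patterns and all $H\in\R^{p\times n}$ with $DH=0$. It is infinite if no such $\nu$ exists. The usual null space argument shows that it governs uniform recovery.

\begin{proposition}\label{prop:nsp}
If $\nu_n(\lambda)<1$, every $(k,s)$-sparse matrix is recovered. If $\nu_n(\lambda)>1$, some $(k,s)$-sparse matrix is not a solution of \eqref{eq:program}.
\end{proposition}
\begin{proof}
If $\nu_n(\lambda)$ is finite, then $V(H)>0$ for every nonzero $H$ with $DH=0$. Indeed, if $V(H)=0$ and $\lambda_1>0$, then $H=H_S$ and $U(H)>0$. If $V(H)=0$ and $\lambda_1=0$, a change of $S$ makes $U(H)>0$ without changing $V(H)$. For $A$ supported in $S$ we have $\Psi(A+H)-\Psi(A)\ge V(H)-U(H)$, and the first claim follows.

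Now suppose that $DH=0$ and $U(H)>V(H)$. For $G\in\cA$, let $A^G=-(H_S)^G$ if this block is nonzero, and otherwise let $A^G$ be any nonzero block supported in $S$. Set the remaining blocks to zero. The right derivative of $\Psi(A+tH)$ at $t=0$ is $V(H)-U(H)<0$.
\end{proof}

Choosing for $S$ the largest entries in each group gives a consequence that we use repeatedly. If $\nu_1(\lambda)$ is finite, then for every $\cA$ and every $h\in\ker D$,
\begin{equation}\label{eq:single}
\lambda_2\sum_{G\in\cA}\tops{h^G}\le\nu_1(\lambda)\Big(\lambda_1\norm{h}_1+\lambda_2\sum_{F\notin\cA}\norm{h^F}_2\Big).
\end{equation}

Only the group term of $\Psi$ couples the signals. We therefore define the \emph{price of collaboration} as
\[
P=P(n,k,g,s):=\sup_D\frac{\nu_n(0,1)}{\nu_1(0,1)},
\]
where the supremum is over all $m$, all $q$, and all dictionaries with $0<\nu_1(0,1)<\infty$. Matrices with one nonzero column show that $P\ge1$. Theorem~\ref{thm:transfer} will show that the same number controls every tuning.

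\subsection{Relationship to Recent Literature}

For $g=1$, van den Berg and Friedlander \cite{BF} showed that uniform joint recovery implies uniform single-signal recovery. Foucart and Gribonval \cite{FG} proved the converse for $n=2$, and Lai and Liu \cite{LL} proved it for all $n$. In our notation, $P(n,k,1,1)=1$. These are the results closest to ours. An individual matrix that is recovered column by column but not jointly also appears in \cite{BF}. Its columns have disjoint supports, whereas in our examples all signals use the same groups.

Null space, coherence and restricted isometry conditions for block and fusion frame models are given in \cite{EM,BKR}, and average-case gains from multiple signals in \cite{ER,BKR}. Statistical guarantees for sparse group penalties, including multitask versions, appear in \cite{RCNR,CZZ}. We know of no earlier comparison between the exact single-signal and collaborative conditions in the hierarchical model.

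Several of our tools come from other areas. The dense case, Theorem~\ref{thm:price}(b), is a form of the little Grothendieck inequality \cite{PisierGT}. Our inequality for sparse groups is related to the comparison of $2$-summing and $(2,1)$-summing norms on $\ell_\infty^k$. There, a factor of order $\sqrt{\log k}$ is known from Jameson \cite{Jameson}; see also Pisier's factorization theorem \cite{PisierF}. The bound in terms of $g/s$ is a Gaussian cotype estimate of a classical kind \cite{TJ}. Estimating norms by max-stable weights is the idea of max-stable sketches \cite{ST}, and combining such weights with signed hashing is due to Andoni \cite{Andoni}. Our contributions are the exact constant $C_n$, the sharp leading term in $k$, the joint dependence on all four parameters, and the consequences for recovery.

\section{The Value of the Price}\label{sec:price}

Let $\kappa_d=\E\norm{\gamma}_2/\sqrt d$ for $\gamma\in\R^d$. Then $\sqrt{2/\pi}=\kappa_1\le\kappa_d\le1$ and $\kappa_d\to1$. Our main result is the following.

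\begin{theorem}\label{thm:price}
Let $r=g/s$. The price is nondecreasing in $k$ and has the following properties.
\begin{enumerate}
\item[(a)] Always $P\le C_n$. If $g\ge ns$, then $\lim_{k\to\infty}P=C_n$.
\item[(b)] If $s=g$, then $\lim_{k\to\infty}P=\kappa_d/\kappa_1$, where $d=\min\{n,g\}$.
\item[(c)] For all $n,k,g,s$,
\[
P\asymp\sqrt{\min\Big\{\log 2n,\ \log 2k,\ \frac r{\log 2r}\Big\}}.
\]
\item[(d)] If $\min\{n,k\}\to\infty$ and $\log\min\{n,k\}=o(r/\log 2r)$, then
\[
P=(1+o(1))\sqrt{\frac{\log\min\{n,k\}}{\pi}}.
\]
\end{enumerate}
\end{theorem}

Thus the price is large exactly when there are many signals, many sources, and many more atoms per group than a signal uses. The last requirement is mild: the full loss is reached once $g/s$ is slightly more than logarithmic in $n$.

The proof occupies the rest of this section.

\subsection{Reduction to a Norm Inequality}

We first show how to prescribe a null space while keeping the atoms normalized.

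\begin{lemma}\label{lem:realize}
Let $T$ and $B$ be obtained by stacking matrices $T_1,\dots,T_k$ and $B_1,\dots,B_L$ in $\R^{g\times N}$. Suppose that $B$ is injective, with pseudo-inverse $B^+$, and that the columns of $TB^+$ have norm less than one. For each $M>k$ there is a dictionary with $k+ML$ groups such that
\begin{equation}\label{eq:kernel}
\ker D=\{(Tw,-Bw/M,\dots,-Bw/M):w\in\R^N\},
\end{equation}
where the last block is repeated $M$ times. If, for all $w$,
\[
\sum_i\max_{|I|=s}\big(\lambda_1\norm{(T_iw)_I}_1+\lambda_2\norm{(T_iw)_I}_2\big)\le\rho\, b(w),\qquad
b(w):=\lambda_1\norm{Bw}_1+\lambda_2\sum_l\norm{B_lw}_2,
\]
then $\nu_1(\lambda)\le(M\rho+k)/(M-k)$.
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_M$ be the unit vertices of a centered regular simplex, so that their only linear relation is $\sum_t v_t=0$. The first $kg$ atoms are $(e_i,0,0)$. For $t\le M$ and $a\le Lg$, atom $a$ of copy $t$ is
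\[
\big(TB^+e_a,\ \delta(I-BB^+)e_a,\ \beta_a\,v_t\otimes e_a\big),
\]
where $\delta>0$ is small and $\beta_a>0$ makes the norm equal to one. Consider a coefficient vector $(y,z_1,\dots,z_M)$. The third component of its image vanishes exactly when the $z_t$ are equal. The second then vanishes exactly when $z_t=-Bw/M$ for some $w$, and the first when $y=Tw$. This proves \eqref{eq:kernel}.

The last $ML$ groups of such a null vector have total cost $b(w)$, and each costs at most $b(w)/M$. A pattern contains at most $k$ of them. Hence $U\le(\rho+k/M)b(w)$ and $V\ge(1-k/M)b(w)$.
\end{proof}

\begin{lemma}\label{lem:abstract}
The price $P$ is the least constant with the following property. Whenever linear maps $T_1,\dots,T_k$ and $B_1,\dots,B_L$ from a finite-dimensional space to $\R^g$ satisfy
\begin{equation}\label{eq:hyp}
\sum_i\tops{T_ih}\le\sum_l\norm{B_lh}_2\quad\text{for all }h,
\end{equation}
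they also satisfy
\begin{equation}\label{eq:concl}
\sum_i\Big(\sum_{j=1}^n\tops{T_ih_j}^2\Big)^{1/2}\le P\sum_l\Big(\sum_{j=1}^n\norm{B_lh_j}_2^2\Big)^{1/2}\quad\text{for all }h_1,\dots,h_n.
\end{equation}
\end{lemma}
\begin{proof}
Call the least such constant $P^*$. Applying it to \eqref{eq:single} with $\lambda=(0,1)$ gives $P\le P^*$.

Conversely, let \eqref{eq:hyp} hold with $T\ne0$. After passing to a quotient, we may assume that $B$ is injective. Apply Lemma~\ref{lem:realize} to $\rho T$ and $B$, with $\rho>0$ small. Then $0<\nu_1(0,1)\le(M\rho+k)/(M-k)$. The null vectors associated with $h_1,\dots,h_n$ show that $\nu_n(0,1)$ is at least $\rho$ times the ratio of the two sums in \eqref{eq:concl}. Letting $M\to\infty$ gives $P\ge P^*$.
\end{proof}

Monotonicity in $k$ follows by appending zero maps.

\subsection{Upper Bounds}

Assume \eqref{eq:hyp}, and put $a_{ij}=\tops{T_ih_j}$ and $b_{lj}=\norm{B_lh_j}_2$. Write $a_i=(a_{ij})_j$. Average \eqref{eq:hyp} over $h=\sum_j\eps_jw_jh_j$. Since $\E\norm{\sum_j\eps_jx_j}\ge\max_j\norm{x_j}$ in any norm, we obtain
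\begin{equation}\label{eq:mix}
\sum_i\max_jw_ja_{ij}\le\sum_l\Big(\sum_jw_j^2b_{lj}^2\Big)^{1/2}\qquad\text{for all }w\ge0.
\end{equation}

Let $W,W_1,W_2,\dots$ be independent with $\Pr(W\le t)=e^{-1/(\pi t^2)}$. Equivalently, $W_j=(\pi\xi_j)^{-1/2}$. Then $\E W=1$ and $C_n=\E(n^{-1}\sum_jW_j^2)^{1/2}$. The usual properties of a minimum of independent exponentials give, for nonzero $a\ge0$,
\begin{equation}\label{eq:stable}
\max_ja_jW_j\ \overset{d}{=}\ \norm{a}_2W.
\end{equation}
Moreover, the maximizing index is independent of the maximum, and equals $j$ with probability $a_j^2/\norm{a}_2^2$. For $b>0$ the density of $bW$ is at most $2b^2/(\pi t^3)$, so that
\begin{equation}\label{eq:tails}
\Pr(bW>t)\le\frac{b^2}{\pi t^2},\qquad
\E[bW;\,bW>t]\le\frac{2b^2}{\pi t},\qquad
\E[b^2W^2;\,t<bW\le t']\le\frac{2b^2}{\pi}\log\frac{t'}t.
\end{equation}

\emph{Dependence on $n$.} Take $w_j=W_j$ in \eqref{eq:mix}. By \eqref{eq:stable}, the left side has mean $\sum_i\norm{a_i}_2$. The function $\beta\mapsto\E(\sum_j\beta_jW_j^2)^{1/2}$ is concave and symmetric on the probability simplex, so its maximum is $C_n$. Therefore
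\begin{equation}\label{eq:upn}
P\le C_n\le\sqrt{1+(\log n)/\pi}+2/\pi.
\end{equation}
For the last inequality, split the values $W_j/\sqrt n$ at $1/\sqrt n$ and at $1$. Bound the Euclidean norm of the values above $1$ by their sum, and use \eqref{eq:tails}.

\emph{Dependence on $k$.} Let $\beta_l=(\sum_jb_{lj}^2)^{1/2}$. Discard the indices with $\beta_l=0$, normalize so that $\sum_l\beta_l=1$, and put $b_j=(\sum_lb_{lj}^2/\beta_l)^{1/2}$. Then $\norm{b}_2=1$, and the Cauchy--Schwarz inequality turns \eqref{eq:mix} into
\begin{equation}\label{eq:mix2}
\sum_i\max_jw_ja_{ij}\le\Big(\sum_jw_j^2b_j^2\Big)^{1/2}\qquad\text{for all }w\ge0.
\end{equation}
Let $Q$ be the least constant such that \eqref{eq:mix2} implies $\sum_i\norm{a_i}_2\le Q\norm{b}_2$ for nonnegative arrays of these dimensions. We have $P\le Q\le C_n$.

Take any such array with $\norm{b}_2=1$, and fix $t>2$. Call $j$ \emph{heavy} if $a_{ij}>t\sqrt k\,b_j\norm{a_i}_2$ for some $i$, and \emph{light} otherwise. Then
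\[
\sum_{j\text{ heavy}}b_j^2\le\sum_{i:\,a_i\ne0}\ \sum_j\frac{a_{ij}^2}{t^2k\norm{a_i}_2^2}\le t^{-2}.
\]
The restriction to the heavy columns still satisfies \eqref{eq:mix2}, so $\sum_i\norm{a_i^{\rm heavy}}_2\le Q/t$.

Put $\tau=1/(t^2\sqrt k)$ and $w_j=W_j\mathbf 1\{b_jW_j>\tau\}$. If $j$ is light and $w_j=0$, then $a_{ij}W_j\le\norm{a_i}_2/t$. By \eqref{eq:stable},
\[
\norm{a_i^{\rm light}}_2\le\E\max_jw_ja_{ij}+\norm{a_i}_2/t.
\]
Sum over $i$, apply \eqref{eq:mix2}, and split the values $b_jW_j$ at $1$. By \eqref{eq:tails},
\[
\sum_i\norm{a_i}_2\le\frac{2Q}t+\sqrt{\frac2\pi\log\frac1\tau}+\frac2\pi.
\]
Taking the supremum over arrays, we conclude that
\begin{equation}\label{eq:upk}
(1-2/t)P\le\sqrt{\log(t^4k)/\pi}+2/\pi\qquad(t>2).
\end{equation}

\emph{Dependence on $r$.} We claim that, for $x_1,\dots,x_n\in\R^g$,
\begin{equation}\label{eq:cotype}
\E\Big\|\sum_j\gamma_jx_j\Big\|_{(s)}\ge c\sqrt{\frac{\log 2r}r}\Big(\sum_j\tops{x_j}^2\Big)^{1/2}.
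\end{equation}
First let $s=1$ and $\sum_j\norm{x_j}_\infty^2=1$. Let $y_1,\dots,y_g$ be the rows of $[x_1,\dots,x_n]$, and let $\mathcal N$ be a maximal $1/(2\sqrt g)$-separated subset of them. Approximating every row by a point of $\mathcal N$ gives
\[
1\le2\sum_{y\in\mathcal N}\norm{y}_2^2+2\sum_i\operatorname{dist}(y_i,\mathcal N)^2\le2|\mathcal N|\max_i\norm{y_i}_2^2+\tfrac12.
\]
If $|\mathcal N|\le\sqrt g$, some row has norm at least $g^{-1/4}/2$, and this row alone gives \eqref{eq:cotype}. Otherwise we use Sudakov's inequality \cite{LT}: a $\delta$-separated set satisfies $\E\max_{y\in\mathcal N}\ip y\gamma\ge c\delta\sqrt{\log|\mathcal N|}$.

For general $s$, pad with zeros to $s\lceil r\rceil$ coordinates, and partition these uniformly at random into $s$ blocks $I$ of equal size. Always $\tops{x}^2\ge\sum_I\norm{x_I}_\infty^2$. Two given coordinates share a block with probability at most $1/s$. Thus the $t$-th largest magnitude $x_t^*$ is the largest in its block with probability at least $1-(t-1)/s$, and
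\[
\E\sum_I\norm{x_I}_\infty^2\ge\sum_{t\le s}\Big(1-\frac{t-1}s\Big)(x_t^*)^2\ge\tfrac12\tops{x}^2.
\]
Applying the case $s=1$ in every block proves \eqref{eq:cotype} with the root mean square on the left. The mean and the root mean square of any norm of a Gaussian vector agree up to an absolute constant \cite{LT}, so the claim follows. Averaging \eqref{eq:hyp} over $h=\sum_j\gamma_jh_j$ now yields
\begin{equation}\label{eq:upr}
P\le C\sqrt{r/\log 2r}.
\end{equation}

\emph{Dense groups.} A matrix $Z$ of rank at most $d$ satisfies $\kappa_1\norm{Z}_F\le\E\norm{Z\gamma}_2\le\kappa_d\norm{Z}_F$, because the middle term is concave and symmetric in the squared singular values. For $s=g$, Gaussian averaging of \eqref{eq:hyp} therefore gives
\begin{equation}\label{eq:updense}
P\le\kappa_d/\kappa_1,\qquad d=\min\{n,g\}.
\end{equation}

\subsection{Lower Bounds}

\begin{lemma}\label{lem:sample}
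Let $Y$ be a random $g\times N$ matrix, with $N\le n$ and $0<\E\norm{Y}_F<\infty$. Put
\[
\mu=\sup_{\norm{w}_2=1}\E\tops{Yw},\qquad f=\E\Big(\frac1N\sum_j\tops{Ye_j}^2\Big)^{1/2}.
\]
If $N\le g$, then $\lim_{k\to\infty}P\ge f/\mu$. For any $N\le n$ and any $k$,
\begin{equation}\label{eq:sample}
P\ge\frac{\kappa_gf}{\mu+\sqrt{2\pi\,\E\norm{Y}_F^2/k}}.
\end{equation}
\end{lemma}
\begin{proof}
Take independent copies $Y_1,\dots,Y_k$, and let $\mu_k=\sup_{\norm{w}_2=1}k^{-1}\sum_i\tops{Y_iw}$. If $\sum_l\norm{B_lw}_2\ge\norm{w}_2$ for all $w$, then Lemma~\ref{lem:abstract}, applied to $e_1,\dots,e_N$, gives
\begin{equation}\label{eq:empirical}
\frac1k\sum_i\Big(\sum_j\tops{Y_ie_j}^2\Big)^{1/2}\le P\mu_k\sum_l\norm{B_l}_F.
\end{equation}
If $N\le g$, take for $B$ the inclusion of $\R^N$ in $\R^g$. The law of large numbers gives $\mu_k\to\mu$, since convex functions that converge on a dense set converge uniformly on compact sets. This proves the first claim.

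In general, take for the $B_l$ many independent Gaussian $g\times N$ matrices, suitably scaled. The same law of large numbers shows that $\sum_l\norm{B_l}_F$ can be made smaller than any number above $\sqrt N/\kappa_g$. Fix these matrices. Gaussian symmetrization, followed by the Sudakov--Fernique comparison \cite{LT}, gives
\[
\E\mu_k-\mu\le\frac{\sqrt{2\pi}}k\,\E\sup_{\norm{w}_2=1}\sum_i\gamma_i\tops{Y_iw}
\le\frac{\sqrt{2\pi}}k\,\E\sup_{\norm{w}_2=1}\sum_i\ip{\gamma^{(i)}}{Y_iw}
\le\sqrt{\frac{2\pi\,\E\norm{Y}_F^2}k}.
\]
Here the $\gamma^{(i)}$ are independent standard Gaussian vectors, and the comparison applies because $\tops{\cdot}$ is $1$-Lipschitz. Now take expectations in \eqref{eq:empirical}.
\end{proof}

For an integer $R\le g/s$, let $J_R\in\R^{g\times R}$ have disjointly supported columns, each with $s$ entries equal to $1/\sqrt s$. Then
\[
\tops{J_Rx}=\norm{x}_\infty,\qquad\norm{J_Rx}_2=\norm{x}_2,\qquad\norm{J_Rx}_1=\sqrt s\norm{x}_1.
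\]

\begin{proof}[Proof of Theorem~\ref{thm:price}]
For (a), take $Y=J_n\operatorname{diag}(W_1,\dots,W_n)$. Then $\mu=1$ by \eqref{eq:stable}, and $f=C_n$, which matches \eqref{eq:upn}. For (b), take $Y=e_1\gamma^\top$ with $\gamma\in\R^d$. Then $\mu=\kappa_1$ and $f=\kappa_d$, which matches \eqref{eq:updense}.

The upper bounds in (c) and (d) follow from \eqref{eq:upn}, \eqref{eq:upr} and \eqref{eq:upk}, with $t=4$ for (c) and $t=\log k$ for (d). Since $P\ge1$, we may assume for the lower bounds that $\min\{n,k\}$ is large. Put $R=\lfloor r\rfloor$ and $N=\min\{n,\lfloor k/\log^2k\rfloor\}$, so that $\log N\sim\log\min\{n,k\}$. Let $X_j=\min\{W_j,\sqrt N\}$, let the $\iota(j)$ be independent and uniform in $\{1,\dots,R\}$, and take
\[
Y=J_R\sum_{j=1}^N\eps_jX_j\,e_{\iota(j)}e_j^\top.
\]
We have
\[
\sigma^2:=\E X_1^2=\int_0^N(1-e^{-1/(\pi t)})\,dt=\frac{\log N}\pi+O(1),\qquad\E X_1^4\le\frac{2N}\pi.
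\]
Thus $N^{-1}\sum_jX_j^2$ has variance at most one. From $|\sqrt x-\sigma|\le|x-\sigma^2|/\sigma$ we get $f\ge\sigma-1/\sigma$. Also $\E\norm{Y}_F^2/k=N\sigma^2/k=o(1)$.

To bound $\mu$, fix a unit vector $w$, and let $\zeta_j=X_j|w_j|$ and $\eta=R^{-1/4}$. Then $\tops{Yw}$ is the largest absolute value of $R$ signed sums of the $\zeta_j$, one for each value of $\iota$. The terms with $\zeta_j>\eta$ contribute at most
\[
\max_j\zeta_j+\sum_{j\ne l}\zeta_j\mathbf 1\{\zeta_j>\eta,\ \zeta_l>\eta,\ \iota(j)=\iota(l)\}.
\]
By \eqref{eq:stable} and \eqref{eq:tails}, this has mean at most $1+1/(R\eta^3)=1+R^{-1/4}$. In each sum, the remaining terms are independent, centered and bounded by $\eta$, with total variance at most $\sigma^2/R$. By Bernstein's maximal inequality \cite[Ch.~2]{BLM}, they contribute at most $\sigma\sqrt{2\log(2R)/R}+\eta\log 2R$ in expectation. Hence \eqref{eq:sample} gives
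\[
P\ge\frac{\kappa_g(\sigma-1/\sigma)}{1+\sigma\sqrt{2\log(2R)/R}+R^{-1/4}(1+\log 2R)+o(1)}.
\]
This is at least $c\min\{\sigma,\sqrt{r/\log 2r}\}$, proving (c). Under the hypotheses of (d) it equals $(1+o(1))\sigma$.
\end{proof}

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{From HiLasso to C-HiLasso}

We now return to general tunings.

\begin{theorem}\label{thm:transfer}
For any dictionary and tuning, let $\nu=\nu_1(\lambda_1,\lambda_2)$ and $\nu'=\nu_1(\lambda_1,\lambda_2/\sqrt n)$. Then
\[
\max\{\nu,\nu'\}\le\nu_n(\lambda)\le\nu'+P\nu(1+\nu').
\]
In particular, C-HiLasso recovers every $(k,s)$-sparse matrix if $\max\{\nu,\nu'\}<1/(P+2)$, and it fails for some such matrix if $\max\{\nu,\nu'\}>1$.
\end{theorem}

The two single-signal tunings correspond to one dominant signal and to $n$ identical signals. Up to the price, these two situations control all others. Section~\ref{sec:examples} shows that the factor $P$ cannot be dropped when $\lambda_1>0$.

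\begin{proof}
For the lower bound, take $H$ with one nonzero column, or with $n$ equal columns. For the upper bound, assume that $\nu$ and $\nu'$ are finite, and fix a pattern and $H$ with $DH=0$. Apply the definition of $\nu'$ to each column, and sum. Since $\sum_j\norm{h_j^F}_2\le\sqrt n\norm{H^F}_F$, we get
\begin{equation}\label{eq:l1}
\lambda_1\norm{H_S}_1\le\nu'V(H).
\end{equation}
Next apply Lemma~\ref{lem:abstract} to \eqref{eq:single}, treating each coordinate in $\norm{h}_1$ as one of the maps $B_l$. The Euclidean norms of the rows of $H$ sum to at most $\norm{H}_1$, so
\[
\lambda_2\sum_{G\in\cA}\norm{(H_S)^G}_F\le P\nu\big(\lambda_1\norm{H_S}_1+V(H)\big)\le P\nu(1+\nu')V(H).
\]
Adding \eqref{eq:l1} proves the upper bound. The last statement follows from Proposition~\ref{prop:nsp}.
\end{proof}

\subsection{Three Ways to Reduce the Price}

For a nonzero $(k,s)$-sparse matrix $A$, and for groups with $A^G\ne0$, define
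\[
\alpha_{Gj}=\frac{\norm{a_j^G}_2}{\norm{A^G}_F},\qquad\Lambda=n\max_{G,j}\alpha_{Gj}^2\in[1,n].
\]
Thus $\Lambda$ is the largest peak-to-average power ratio of a source. With the scaling $\lambda_2\propto\sqrt n$ suggested in \cite{SRSE}, it takes the place of the number of signals.

\begin{theorem}\label{thm:steady}
C-HiLasso with tuning $(\lambda_1,\theta\sqrt n)$ recovers $A$ whenever
\[
\big(1+\nu_1(\lambda_1,\theta)\big)\Big(1+\big(2+\sqrt{\log\Lambda}\big)\,\nu_1(\lambda_1,\theta\sqrt\Lambda)\Big)<2.
\]
\end{theorem}
\begin{proof}
Write $\nu'=\nu_1(\lambda_1,\theta)$, $\nu=\nu_1(\lambda_1,\theta\sqrt\Lambda)$ and $K=2+\sqrt{\log\Lambda}$. Let $H\ne0$ satisfy $DH=0$. By convexity,
\[
\Psi(A+H)-\Psi(A)\ge V(H)-\lambda_1\norm{H_S}_1-\lambda_2\Sigma,\qquad\Sigma:=\sum_{G,j}\alpha_{Gj}\tops{h_j^G}.
\]
Let $w_j=W_j\mathbf 1\{W_j>\frac12\sqrt{n/\Lambda}\}$. If $j$ maximizes $\alpha_{Gj}W_j$ and this maximum exceeds $1/2$, then $w_j=W_j$. The independence noted after \eqref{eq:stable} therefore gives
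\[
\E\max_jw_j\tops{h_j^G}\ge\E[W;\,W>\tfrac12]\sum_j\alpha_{Gj}\tops{h_j^G},
\]
and $\E[W;W>\frac12]\ge1-\frac12e^{-4/\pi}>0.85$. By \eqref{eq:tails}, splitting at $W_j=\sqrt n$ for the second bound,
\[
\E w_j\le\frac4\pi\sqrt{\frac\Lambda n},\qquad
\E\Big(\sum_jw_j^2b_j^2\Big)^{1/2}\le\Big(\sqrt{\frac{\log4\Lambda}\pi}+\frac2\pi\Big)\norm{b}_2.
\]
Both $4/\pi$ and the last bracket are less than $0.85K$. Average \eqref{eq:single}, with tuning $(\lambda_1,\theta\sqrt\Lambda)$, over $h=\sum_j\eps_jw_jh_j$, and multiply by $\sqrt{n/\Lambda}$. This gives $\lambda_2\Sigma\le K\nu(\lambda_1\norm{H_S}_1+V(H))$. Together with \eqref{eq:l1},
\[
\Psi(A+H)-\Psi(A)\ge\big(2-(1+\nu')(1+K\nu)\big)V(H).
\]
Finally $V(H)>0$, by the argument of Proposition~\ref{prop:nsp} applied to a nonzero column.
\end{proof}

The price of the group penalty disappears, for large $n$, if the sources have independent polarities. The next result is in the spirit of \cite{ER,BKR}, with a single-signal null space hypothesis in place of a bound involving the pseudo-inverse.

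\begin{proposition}\label{prop:signs}
Let $0<\nu=\nu_1(0,1)<1$, and multiply each block $a_j^G$ of $A$ by an independent uniform sign $\eps_{Gj}$. C-GLasso recovers the resulting matrix with probability at least $1-q\exp\big(-(1/\nu-1)^2n/(8k\Lambda)\big)$.
\end{proposition}
\begin{proof}
Let $G$ range over the nonzero groups and $F$ over the groups outside $\cA$. For any family $u=(u_G)$ of $s$-sparse unit vectors, \eqref{eq:single} and the Hahn--Banach theorem give vectors $z_F(u)$ of norm at most one such that
\[
\sum_G\ip{u_G}{h^G}=\nu\sum_F\ip{z_F(u)}{h^F}\qquad(h\in\ker D).
\]
We may take $z_F$ to be odd in $u$. For $a_j^G\ne0$, let $u_{Gj}$ be its direction before the signs are applied. Draw the $u_G$ independently, equal to each of $\pm u_{Gj}$ with probability $\alpha_{Gj}^2/2$, and put $z_{FGj}=\E[z_F(u)\mid u_G=u_{Gj}]$. Conditioning the last display, and using Bessel's inequality for the centered projections onto the individual variables $u_G$, we get
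\[
\ip{u_{Gj}}{h^G}=\nu\sum_F\ip{z_{FGj}}{h^F},\qquad\sum_{G,j}\alpha_{Gj}^2\norm{z_{FGj}}_2^2\le1.
\]
Let $Z_F$ have columns $\sum_G\eps_{Gj}\alpha_{Gj}z_{FGj}$. Adding a null matrix $H$ to the signed matrix increases the group penalty by at least $\sum_F(\norm{H^F}_F+\nu\ip{Z_F}{H^F})$. Recovery therefore holds if every $\norm{Z_F}_F<1/\nu$.

As a function of the signs, $\norm{Z_F}_F$ is convex, has mean at most one, and has Lipschitz constant at most $\ell=\sqrt{k\Lambda/n}$. A convex $\ell$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8\ell^2)}$ \cite[Ch.~6]{BLM}. A union bound completes the proof.
\end{proof}

Finally, a small change in the penalty bounds the price with no assumption on the signals.

\begin{proposition}\label{prop:exponent}
Let $1<\beta<2$, and replace $\Psi(Z)$ by $\sum_G(\sum_j\norm{z_j^G}_2^\beta)^{1/\beta}$. If
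\[
\nu_1(0,1)<\sqrt\pi\,\Gamma(1-\beta/2)^{-1/\beta},
\]
then every $(k,s)$-sparse matrix is recovered, for every $n$. For $\beta=3/2$ it suffices that $\nu_1(0,1)\le3/4$.
\end{proposition}
\begin{proof}
For each $j$, let $t_{j1}<t_{j2}<\cdots$ be an independent unit-rate Poisson process. Put $w_j=t_{j1}^{-1/\beta}$, so that $\E\max_jw_ja_j=\Gamma(1-1/\beta)\norm{a}_\beta$ for $a\ge0$. We have $w_j^2\le\Sigma_j:=\sum_it_{ji}^{-2/\beta}$, and Campbell's formula gives $\E e^{-u\Sigma_j}=\exp(-\Gamma(1-\beta/2)u^{\beta/2})$. From $\sqrt x=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-ux})u^{-3/2}du$ we obtain
\[
\E\Big(\sum_j\Sigma_jb_j^2\Big)^{1/2}=\frac{\Gamma(1-\beta/2)^{1/\beta}}{\sqrt\pi}\,\Gamma(1-1/\beta)\norm{b}_\beta.
\]
Averaging \eqref{eq:mix} thus proves \eqref{eq:concl} with $\ell_\beta$ norms over $j$ and with constant $\Gamma(1-\beta/2)^{1/\beta}/\sqrt\pi$. Apply this to \eqref{eq:single}, and argue as in the first part of Proposition~\ref{prop:nsp}.
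\end{proof}

\section{Examples of Failure}\label{sec:examples}

A large null space constant only says that some matrix is missed. We now show that, just beyond the margin $1/C_n$, source identification can fail completely, and that no tuning repairs it.

\begin{theorem}\label{thm:fail}
Let $n\ge2$, $1/C_n<\rho<1$, $s>\rho^{-2}$ and $g\ge ns$. There exist $k$, a dictionary in which the atoms of any $2k$ groups are linearly independent, and a $(k,s)$-sparse matrix $A$ whose $n$ columns all use the same $k$ groups, such that:
\begin{enumerate}
\item[(i)] For every tuning, $\nu_1(\lambda)\le\rho(\sqrt s\lambda_1+\lambda_2)/(\lambda_1+\lambda_2)$. Hence every $(k,s)$-sparse vector is recovered by the Group Lasso, and by HiLasso whenever $\lambda_2/\lambda_1>(\rho\sqrt s-1)/(1-\rho)$.
\item[(ii)] For every tuning, C-HiLasso applied to $DA$ has a unique solution, and this solution vanishes on all $k$ true groups.
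\item[(iii)] If $N$ signals are drawn independently and uniformly from the columns of $DA$, the conclusion of (ii) holds for them with probability tending to one as $N\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $1/C_n<\rho_0<\rho_1<\rho$ with $\rho_0\sqrt s>1$. Draw $K$ independent copies of $(W_1,\dots,W_n)$, and list all coordinate permutations of each. Multiply the resulting $k=K\,n!$ vectors by $\rho_0/k$, and call them $x_1,\dots,x_k$. By \eqref{eq:stable} and the law of large numbers, as in Lemma~\ref{lem:sample}, for large $K$ there is a realization with
\begin{equation}\label{eq:family}
\sum_i\max_jx_{ij}|w_j|\le\rho_1\norm{w}_2\ \ \text{for all }w,\qquad
t_1:=\sqrt s\sum_ix_{ij}>1,\qquad
t_2:=\frac1{\sqrt n}\sum_i\norm{x_i}_2>1.
\end{equation}
By symmetry, $t_1$ does not depend on $j$.

Let $T_i=J_n\operatorname{diag}(x_i)$, and let $B$ be the inclusion of $\R^n$ in $\R^g$. Since $\norm{Te_j}_2\le\sum_ix_{ij}\le\rho_1<1$, Lemma~\ref{lem:realize} applies. Its last hypothesis holds with constant $\rho_1(\sqrt s\lambda_1+\lambda_2)/(\lambda_1+\lambda_2)$, so one large $M>2k$ gives (i) for all tunings. Every nonzero null vector meets at least $M$ groups, which gives the linear independence.

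Let $A$ equal $T$ on the first $k$ groups and zero elsewhere. We treat (ii) and (iii) together by coding $DAE$, where $E\in\{0,1\}^{n\times N}$ selects column $j$ of $A$ exactly $n_j$ times. By \eqref{eq:kernel}, the feasible matrices are
\[
\big(TZ,\ B(E-Z)/M,\dots,B(E-Z)/M\big),\qquad Z\in\R^{n\times N}.
\]
Their $\ell_1$ norm is $t_1\norm{Z}_1+\norm{E-Z}_1$, which is minimized only at $Z=0$.

Let $y_j$ be the Euclidean norm of row $j$ of $Z$. The group term is $\sum_i\norm{\operatorname{diag}(x_i)y}_2+\norm{E-Z}_F$. Its first part is convex and symmetric in $y$, so it is at least $t_2\sum_jy_j/\sqrt n$. Its second part is at least $\ip E{E-Z}/\sqrt N$. The group term is therefore at least
\[
\sqrt N+\sum_jy_j\Big(\frac{t_2}{\sqrt n}-\sqrt{\frac{n_j}N}\Big),
\]
with equality at $Z=0$. If $n_j/N<t_2^2/n$ for all $j$, it too is minimized only at $Z=0$. This condition holds for $E=I$, and it holds with probability tending to one in (iii).
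\end{proof}

Two signals and two sources already suffice. For $n=k=s=2$ and $g=4$, the vectors $x_1=(0.7,0.25)$ and $x_2=(0.25,0.7)$ satisfy \eqref{eq:family}, with $\rho_1=0.7\sqrt2<1$, $t_1>1.34$ and $t_2>1.05$.

Proposition~\ref{prop:exponent} suggests looking for a penalty with no price at all. Our last result rules this out for any group norm that rewards sharing among signals with disjoint in-group supports.

\begin{theorem}\label{thm:nofree}
Let $g\ge ns$, and let $\Phi$ be any norm on $\R^{g\times n}$ with $\Phi(J_n)<\sum_j\Phi(J_ne_je_j^\top)$. Then there exist $k$, a dictionary with $\nu_1(\lambda)<1$ for every tuning, and a $(k,s)$-sparse matrix $A$ that does not minimize $\sum_G\Phi(Z^G)$ subject to $DZ=DA$.
\end{theorem}
\begin{proof}
Put $\varphi(x)=\Phi(J_n\operatorname{diag}(x))$ and $\mathbf W=(W_1,\dots,W_n)$. Jensen's inequality gives $\E\varphi(\mathbf W)\ge\varphi(\mathbf 1)$. In the case of equality, $\varphi$ would agree with a supporting linear functional on the support of $\mathbf W$, which is the whole nonnegative orthant. This contradicts the hypothesis. We can therefore choose $\rho_0<\rho_1<1$ with $\rho_0\E\varphi(\mathbf W)>\varphi(\mathbf 1)$.

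Construct the $x_i$ as before, now requiring the first inequality in \eqref{eq:family} and $\sum_i\varphi(x_i)>\varphi(\mathbf 1)$. Apply Lemma~\ref{lem:realize} with $T_i=J_n\operatorname{diag}(x_i)$ and $B=J_n$. The nonzero columns of $TB^+$ are $Te_j/\sqrt s$, and $b(w)\ge(\sqrt s\lambda_1+\lambda_2)\norm{w}_2$. Thus $\nu_1(\lambda)\le(M\rho_1+k)/(M-k)<1$ for all tunings when $M$ is large. The matrix $A=(T,0,\dots,0)$ costs $\sum_i\varphi(x_i)$, whereas the feasible matrix $(0,J_n/M,\dots,J_n/M)$ costs only $\varphi(\mathbf 1)$.
\end{proof}

The last construction also tests Theorem~\ref{thm:transfer} when $\lambda_1>0$. As $K\to\infty$ and $M/k\to\infty$, all its single-signal constants are at most $\rho_0+o(1)$. For $\lambda_2=\theta\sqrt{ns}\,\lambda_1$, the null matrix $(T,-J_n/M,\dots,-J_n/M)$ gives
\[
\nu_n(\lambda)\ge\rho_0\,\frac{1+\theta C_n}{1+\theta}-o(1).
\]
For fixed $\theta>0$, a loss of order $\sqrt{\log n}$ is therefore unavoidable under the square-root scaling as well.

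\section{Discussion}\label{sec:discussion}

The equivalence between single-signal and joint recovery does not extend to hierarchical sparsity. It is replaced by a comparison with the sharp constant $C_n$, and beyond that margin the collaborative program can identify only false sources.

These are worst-case, noiseless results. The extremal dictionaries are built for the purpose, and we do not claim that learned or random dictionaries behave like them. Theorem~\ref{thm:fail}(iii) shows that the improvement conjectured in \cite{SRSE} does not follow from independence of the signals, even when each of them is recoverable. It does not contradict that conjecture for independent \emph{sources}, and Proposition~\ref{prop:signs} supports this distinction. When the sources are dependent and their powers vary widely, Proposition~\ref{prop:exponent} offers a convex alternative whose guarantee does not deteriorate with $n$.

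It remains open to determine the exact price for finite $k$, and its leading constant when $\log\min\{n,k\}$ is comparable to $r/\log 2r$ or larger.

\end{document}
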